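# Interpolating the Reliability of Linear Codes Between the BSC and the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sequence of binary linear codes is reliable, under maximum-likelihood decoding, over both the binary symmetric channel with crossover probability $p$ and the binary erasure channel with erasure probability $q$. We ask what follows for channels that produce errors and erasures together. Reliability over random mixtures of the two channels does not follow. Given two disjoint closed sets of mixing weights, whenever $p\log(1/p)\ll q\ll\sqrt p$ there are high-rate codes whose error probability tends to zero on the first set and to one on the second. A geometric interpolation does hold: for every $0\le s<1$, reliability carries over to the hybrid channel with erasure probability $q^{1-s}p^s/4$ and error probability $q^{2(1-s)}p^s/64$. These exponents are optimal as $p\to0$ with $q=p^{(t+1)/(2t+1)}$, for every positive integer $t$.

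## I. Introduction

Philosof, Doubchak, Berman and Erez [1] extended the Poltyrev bound [2] to binary memoryless symmetric (BMS) channels with discrete outputs. Motivated by flash memory, they singled out two classes that combine the binary symmetric channel (BSC) with the binary erasure channel (BEC). One is the hybrid BSC-BEC channel. The other is a quinary channel whose outputs are certain decisions, weak decisions and erasures.

The quinary channel sends each bit through a BSC with some probability $\lambda$ and through a BEC otherwise, and its output shows which was used. Its capacity and Bhattacharyya parameter are affine in $\lambda$, and the maximum-likelihood (ML) decoder does not depend on $\lambda$. One might therefore expect a code that works at $\lambda=0$ and at $\lambda=1$ to work in between. Is this so? More generally, what do reliability over BSC($p$) and reliability over BEC($q$) guarantee together?

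Each of the two assumptions has been studied alone. Şaşoğlu [3, Ch. 7] showed that a length-$n$ code with error probability $P$ over a BSC has error probability at most $nP+h(P)$ over every BMS channel of at least the same capacity. Samorodnitsky [4] bounded the weight spectrum of a linear code in terms of its performance over the BEC. Hązła, Samorodnitsky and Sberlo [5] deduced reliability over channels whose Bhattacharyya parameter is below a constant multiple of $q$; see [6], [7] for recent work in this direction.

As for mixtures, Sanaei, Ramezani and Ardakani [8] conjectured that an iteratively decoded LDPC code which works over several channels of equal capacity also works over their convex combinations. Kireeva and Mourrat [9] showed, using asymmetric channels, that mutual information need not be concave in the proportion in which two channels are used. Neither work concerns ML decoding.

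This paper gives three results for linear codes under ML decoding.

- Theorem 1 bounds the error probability over a suitable third channel by $2P_e(\mathrm{BSC})+3P_e(\mathrm{BEC})$, at every block length.
- Theorem 2 shows that, at low noise, this covers hybrid channels that neither assumption covers alone. For an infinite sequence of values of $\log q/\log p$, the resulting region of noise exponents is exact. For the other values between $1/2$ and $1$, a gap remains.
- Theorem 3 answers the first question in the negative. When $p\log(1/p)\ll q\ll\sqrt p$, success and failure can be prescribed on any two disjoint closed sets of values of $\lambda$, with the required margins in $\ll$ depending on the sets.

### A. Notation and Preliminaries

Logarithms are to base 2, and $h$ is the binary entropy function. Binary vectors are identified with their supports. Throughout, $0<p\le1/2$, $0<q<1$ and $\theta=p/(1-p)$.

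A BMS channel $W$ has outputs in $\{-M,\dots,M\}$. The output $y$ has probability $W(y)$ given the input 0, and $W(-y)$ given the input 1. Negative outputs favor the input 0. Put
$$\delta=W(0),\qquad \varepsilon=\sum_{j>0}W(j),\qquad B=2\sum_{j>0}\sqrt{W(j)W(-j)}. \tag{1}$$
The Bhattacharyya parameter is $\delta+B$, and $B\le2\sqrt\varepsilon$ by the Cauchy–Schwarz inequality. The *hybrid* channel is the case $M=1$. The *quinary* channel is the case $M=2$ with $W(2)=0$.

The *mixture* $W_\lambda$ of two BMS channels $V_0,V_1$ sends each bit independently through $V_1$ with probability $\lambda$ and through $V_0$ otherwise, and tells the receiver which. Unless stated otherwise, $V_0=\mathrm{BEC}(q)$ and $V_1=\mathrm{BSC}(p)$, so that $W_\lambda$ is quinary.

For a linear code $\mathcal C$ with weight distribution $S_w$, let $S(x)=\sum_{w\ge1}S_wx^w$. Let $P_e(W)$ be its ML block error probability, with ties broken uniformly. The union bound reads
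$$P_e(W)\le S(\delta+B). \tag{2}$$
The *equivocation* is $H_{\mathcal C}(W)=H(X|Y)$, where $X$ is uniform on $\mathcal C$ and $Y$ is the channel output. A sequence of codes is *reliable* over $W$ if $P_e(W)\to0$, and *fails* over $W$ if $P_e(W)\to1$.

## II. Revisiting the BEC and the BSC

We first turn each assumption into a bound on a sum over codewords. Lemma 1 is a block-error counterpart of the spectrum bounds in [4], [5]. Its counting argument is in the spirit of [10].

**Lemma 1 (BEC).** *For every linear code,*
$$\min\{1,S(q/2)\}\le3P_e(\mathrm{BEC}(q)).$$

*Proof.* Let $U$ be the set of erased positions, and let $\mathcal C_U$ be the subcode supported in $U$. The conditional error probability given $U$ is $1-1/|\mathcal C_U|$. In particular, $\Pr(\mathcal C_U=\{0\})\ge1-2P_e$.

Call a nonzero codeword $c$ *pivotal* if $c\subseteq U$ and $\mathcal C_{U\setminus c}=\{0\}$. The two conditions involve disjoint sets of coordinates, so
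$$\Pr(c\text{ is pivotal})\ge q^{|c|}(1-2P_e).$$
If $c$ is pivotal, then restriction to the coordinates in $c$ is injective on $\mathcal C_U$, and so $|\mathcal C_U|\le2^{|c|}$. Hence, for every $U$,
$$\sum_{c\text{ pivotal}}2^{-|c|}\le\frac{|\mathcal C_U|-1}{|\mathcal C_U|}.$$
Taking expectations gives $(1-2P_e)S(q/2)\le P_e$. This proves the claim when $P_e\le1/3$, and otherwise the claim is trivial. ∎

For a noise vector $z$, define
$$L(z)=\sum_{c\in\mathcal C\setminus\{0\}}\theta^{|c\setminus z|-|c\cap z|}. \tag{3}$$

**Lemma 2 (BSC).** *If $Z$ has independent Bernoulli($p$) entries, then*
$$\mathbb E\min\{1,L(Z)\}\le2P_e(\mathrm{BSC}(p)).$$

*Proof.* When the BSC noise is $Z$, the transmitted codeword has posterior probability $1/(1+L(Z))$. Given the output, the transmitted codeword is distributed according to the posterior $\pi$. The conditional expectation of $\min\{1,L(Z)\}$ is therefore
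$$\sum_{x\in\mathcal C}\min\{\pi(x),1-\pi(x)\}\le2\bigl(1-\max_x\pi(x)\bigr).$$
Averaging over the output completes the proof. ∎

## III. An Interpolation Bound for General BMS Channels

In Gallager's first bounding technique [11], a large-noise region is set aside and a union bound is applied outside it. In [1] the region is a set of output types, and in [12] it is defined through hard decisions. Here we enlarge the set of hard-decision errors at random until it is distributed as BSC($p$) noise $Z$. The role of the large-noise region is played by the code-dependent event that $L(Z)$ is large.

**Theorem 1 (BMS channel).** *Let $W$ be a BMS channel with $\varepsilon\le p$. For $0\le s<1$, put*
$$\Phi_s=\frac{\delta}{p^{s}}+\frac{B}{(p(1-p))^{s/2}}.$$
*Then every linear code satisfies*
$$P_e(W)\le2P_e(\mathrm{BSC}(p))+S\bigl(\Phi_s^{1/(1-s)}\bigr). \tag{4}$$
*In particular, if $\Phi_s\le(q/2)^{1-s}$, then*
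$$P_e(W)\le2P_e(\mathrm{BSC}(p))+3P_e(\mathrm{BEC}(q)). \tag{5}$$

*Proof.* Define $\psi(0)=1$ and, for $j>0$,
$$\psi(-j)=\sqrt{W(-j)},\qquad\psi(j)=\theta^{s/2}\sqrt{W(j)}.$$
Consider the decoder that maximizes $\prod_i\psi((-1)^{x_i}y_i)$ over $x\in\mathcal C$, with ties counted as errors. Its error probability is at least $P_e(W)$. By symmetry it does not depend on the transmitted codeword, which we take to be zero.

For $W(y)>0$, let $g(y)=\psi(-y)/\psi(y)$. The decoder errs only if $\prod_{i\in c}g(Y_i)\ge1$ for some nonzero codeword $c$. Summing over outputs of positive probability, we have
$$u\triangleq\sum_{y\le0}W(y)g(y)=\delta+\theta^{s/2}\frac B2,\qquad v\triangleq\sum_{y>0}W(y)g(y)=\theta^{-s/2}\frac B2 .$$

If $Y_i>0$, set $Z_i=1$. Otherwise set $Z_i=1$ with probability $\rho=(p-\varepsilon)/(1-\varepsilon)$, independently of everything else, and $Z_i=0$ with the remaining probability. The $Z_i$ are independent Bernoulli($p$) variables, and
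$$g_1\triangleq\mathbb E[g(Y_i)\mid Z_i=1]=\frac{v+\rho u}{p},\qquad g_0\triangleq\mathbb E[g(Y_i)\mid Z_i=0]=\frac{(1-\rho)u}{1-p}.$$
The $Y_i$ are independent given $Z$. Markov's inequality and the union bound, applied conditionally on $Z$, give
$$P_e(W)\le\mathbb E\min\Bigl\{1,\sum_{c\ne0}g_1^{|c\cap Z|}g_0^{|c\setminus Z|}\Bigr\}. \tag{6}$$

Let $b_1=(g_1\theta^{s})^{1/(1-s)}$ and $b_0=(g_0\theta^{-s})^{1/(1-s)}$. Each term of (6) is a weighted geometric mean:
$$g_1^jg_0^k=(\theta^{k-j})^s\,(b_1^jb_0^k)^{1-s}\le\theta^{k-j}+b_1^jb_0^k .$$
The first terms on the right sum to $L(Z)$. We keep the truncation at 1 for these and drop it for the others, obtaining
$$P_e(W)\le\mathbb E\min\{1,L(Z)\}+S\bigl(pb_1+(1-p)b_0\bigr).$$
Since $x\mapsto x^{1-s}$ is subadditive and $p\le1-p$,
$$\bigl(pb_1+(1-p)b_0\bigr)^{1-s}\le\frac{v+\rho u}{(1-p)^s}+\frac{(1-\rho)u}{p^s}\le\frac{v}{(1-p)^s}+\frac{u}{p^s}=\Phi_s .$$
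Lemma 2 now yields (4). Inequality (5) follows from (4), from $P_e(W)\le1$, and from Lemma 1. ∎

*Remark 1.* At $s=0$, the second term of (4) is the union bound (2), and the assumption $\varepsilon\le p$ is not needed. The theorem may also be applied after merging the least reliable outputs into the erasure symbol, since this only degrades the channel.

## IV. Explicit Results for the Hybrid and Quinary Channels

### A. From Equivocation to Codes

Our counterexamples use concatenation [13] with random linear hashing [14]. The argument is standard. We include it because one sequence of codes must serve a continuum of channels.

**Lemma 3.** *Let $W_\lambda$ be the mixture of any two BMS channels, let $\mathcal I$ be an $[N,k]$ linear code, and let $0<\tau<k$. Suppose that $H_{\mathcal I}(W_\lambda)<\tau$ on a nonempty closed set $G\subseteq[0,1]$. Then there are linear codes $\mathcal C_m\subseteq\mathcal I^m$, of dimension at least $mk-\lceil m\tau\rceil$, such that:*

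1. *$\max_{\lambda\in G}P_e(W_\lambda)$ tends to zero exponentially in $m$;*
2. *the codes fail over every BMS channel $W$ with $H_{\mathcal I}(W)>\tau$.*

*Proof.* Let $\ell=\lceil m\tau\rceil$, let $\sigma:\mathcal I^m\to\mathbb F_2^{\ell}$ be linear, and put $\mathcal C_m=\ker\sigma$. All cosets of $\mathcal C_m$ have the same error probability. Thus $P_e$ is the least error probability in guessing a uniform $X\in\mathcal I^m$ from the output $Y$ and from $\sigma(X)$. Let $\pi(x|y)$ be the posterior of $X$ given $Y$ alone. Then $-\log\pi(X|Y)$ is a sum of $m$ independent, identically distributed terms with mean $H_{\mathcal I}(W)$.

For each $y$, a guesser can output at most $2^\ell$ words. Hence, for every $\sigma$ and every $\xi>0$,
$$1-P_e(W)\le\Pr\bigl(-\log\pi(X|Y)\le m(\tau+\xi)\bigr)+2^{\ell-m(\tau+\xi)}.$$
Taking $\xi<H_{\mathcal I}(W)-\tau$ proves the second claim.

For the first claim, choose $\xi>0$ with $H_{\mathcal I}(W_\lambda)\le\tau-2\xi$ on $G$, and draw $\sigma$ uniformly. The list $\{x:\pi(x|Y)\ge2^{-m(\tau-\xi)}\}$ has at most $2^{m(\tau-\xi)}$ members. The probability that a member other than $X$ has syndrome $\sigma(X)$ is at most $2^{-m\xi}$. The $m$ terms above take values in a finite set that does not depend on $\lambda$. By Hoeffding's inequality, the list therefore misses $X$ with exponentially small probability, uniformly on $G$. So $\mathbb E_\sigma P_e(W_\lambda)\le2e^{-cm}$ on $G$, for some $c>0$.

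Finally, let $n=mN$. The receiver knows which positions went through $V_1$, so $P_e(W_\lambda)$ is a combination of the functions $\lambda^j(1-\lambda)^{n-j}$ with nonnegative coefficients. If $\lambda_j$ maximizes the $j$th function on $G$, then
$$\max_{\lambda\in G}P_e(W_\lambda)\le\sum_{j=0}^nP_e(W_{\lambda_j}).$$
The right side has expectation at most $2(n+1)e^{-cm}$, and some $\sigma$ does at least this well. ∎

### B. The Hybrid BSC-BEC Channel

**Corollary 1.** *Let $W$ be a hybrid channel, or any BMS channel, such that for some $0\le s<1$,*
$$\delta\le\tfrac14\,q^{1-s}p^s,\qquad\varepsilon\le\tfrac1{64}\,q^{2(1-s)}p^s. \tag{7}$$
*Then (5) holds for every linear code.*

*Proof.* From $B\le2\sqrt\varepsilon$ and $1-p\ge1/2$, we get
$$\Phi_s\le\tfrac14q^{1-s}(1+2^{s/2})\le(q/2)^{1-s}.$$
If $q^2\le p$, then $\varepsilon\le p$ and Theorem 1 applies. If $q^2>p$, then (7) also holds with $s=0$, and the claim follows from (2) and Lemma 1. ∎

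To assess tightness, fix $1/2<a<1$ and $\alpha,\beta>0$, and let
$$q=p^a,\qquad\delta=p^\alpha,\qquad\varepsilon=p^\beta .$$
Call $(\alpha,\beta)$ *certified* if, for all sufficiently small $p$, every sequence of linear codes that is reliable over both BEC($q$) and BSC($p$) is reliable over the hybrid channel with parameters $(\varepsilon,\delta)$.

**Theorem 2 (Hybrid channel).** *Let $t=(1-a)/(2a-1)$.*

1. *The pair $(\alpha,\beta)$ is certified if*
$$\alpha>a,\qquad\beta>1,\qquad\alpha+t\beta>t+1. \tag{8}$$
2. *It is not certified if, for some integer $j\ge0$,*
$$\alpha+j\beta<\min\{(2j+1)a,\ j+1\}. \tag{9}$$

*In particular, if $t$ is an integer, that is, if $a\in\{2/3,3/5,4/7,\dots\}$, then the certified set coincides with the region (8) up to its boundary.*

*Proof.* The exponents in (7) are $\alpha_s=(1-s)a+s$ and $\beta_s=2(1-s)a+s$. Since $(2t+1)a=t+1$, they trace the segment from $(a,2a)$ to $(1,1)$ on the line $\alpha+t\beta=t+1$. By Corollary 1, it suffices to find $s\in[0,1)$ with $\alpha_s<\alpha$ and $\beta_s<\beta$.

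Assume (8). If $\alpha\ge1$, take $s$ close to 1. If $\alpha<1$, the value of $s$ with $\alpha_s=\alpha$ lies in $(0,1)$ and has $\beta_s<\beta$, and we decrease it slightly. This proves the first claim.

For the second, let $\mathcal I$ be the repetition code of length $2j+1$. Its equivocation over the BEC is $p^{(2j+1)a}$. Over the BSC, majority decoding errs with probability at most $4^jp^{j+1}$, so by Fano's inequality the equivocation is $O(p^{j+1}\log(1/p))$. Over the hybrid channel, one erasure together with $j$ errors and $j$ correct symbols leaves the bit uniformly distributed. The equivocation there is thus at least
$$\delta\varepsilon^j(1-\varepsilon-\delta)^j=(1-o(1))\,p^{\alpha+j\beta}.$$
Under (9), this exceeds both of the other equivocations for small $p$. Apply Lemma 3 with $G=\{0,1\}$ and an intermediate value of $\tau$.

Finally, (9) holds with $j=0$ if $\alpha<a$, and with large $j$ if $\beta<1$. If $t$ is an integer, it holds with $j=t$ whenever $\alpha+t\beta<t+1$. ∎

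*Remark 2.* The same codes, with $G=\{0\}$ and large $j$, show that the BEC assumption alone certifies no pair with $\beta<2a$. With $G=\{1\}$ and $j=0$, they show that the BSC assumption alone certifies no pair with $\alpha<1$. Hence, for every $1/2<a<1$, the interior of the triangle with vertices $(a,2a)$, $(1,1)$ and $(1,2a)$ is certified, but is out of reach of any theorem that uses only one of the assumptions.

For example, let $q=p^{2/3}$, and scale down both noise levels by a common factor, so that $(\varepsilon,\delta)=p^x(p,q)$. For small $p$, reliability is guaranteed when $x>1/6$ and is not guaranteed when $x<1/6$.

### C. The Quinary Channel

We return to the mixture $W_\lambda$ of BEC($q$) and BSC($p$).

**Theorem 3 (Quinary channel).** *Let $G,F\subseteq[0,1]$ be disjoint, nonempty and closed, and let $R<1$. There is an $\eta>0$ with the following property. Whenever*
$$p\log(1/p)\le\eta q\qquad\text{and}\qquad q^2\le\eta p, \tag{10}$$
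*there is a sequence of linear codes of rate at least $R$ such that $P_e(W_\lambda)\to0$ exponentially and uniformly for $\lambda\in G$, while $P_e(W_\lambda)\to1$ for every $\lambda\in F$.*

Condition (10) holds for $q=p^a$ with $1/2<a<1$ and $p$ small.

The proof uses inner codes whose equivocation peaks near a chosen value of $\lambda$. They have slightly more parity checks than are needed to locate one error. Confusing the error with a second position requires both positions to be weak, which contributes a factor $\lambda^2$. Each erasure doubles the chance of such a confusion, which contributes a factor that decreases in $\lambda$.

**Lemma 4.** *Fix $\nu\ge2$, and assume (10) with $\eta\le1/2$. Let $N=\lceil\nu/q\rceil$, $r=\lceil\log(N/\sqrt\eta)\rceil$ and $\omega=2^{-r}N^2p$. Let $\bar H(\lambda)$ be the average equivocation over $W_\lambda$ of the code with a uniformly random $r\times N$ parity-check matrix. Then*
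$$\bar H(\lambda)=\omega\bigl(\lambda^2e^{\nu(1-\lambda)}+O(\sqrt\eta)\bigr),\qquad0\le\lambda\le1,$$
*where the implied constant depends only on $\nu$.*

*Proof.* Multiplying the inequalities in (10) gives $q\log(1/p)\le\eta^2$. Together with (10) and the choice of $N$ and $r$, this gives
$$Np\log\tfrac1p=O(\eta),\qquad\frac1{N^2p}=O(\eta),\qquad\frac{\log(1/p)}N=O(\eta),\qquad\frac{\sqrt\eta}2<\frac N{2^r}\le\sqrt\eta. \tag{11}$$
In particular, $(1+\theta)^N=O(1)$.

Transmit the zero word. Let $E$ be the set of erased positions, $V$ the set of positions sent through the BSC, and $T\subseteq V$ the set of flipped positions. A vector $c$ is compatible with the output if and only if $c\subseteq E\cup V$. It then implies the error pattern $e(c)=(c\cap V)\triangle T$, and its likelihood relative to the zero word is $\theta^{|e(c)|-|T|}$. Each subset of $V$ equals $e(c)$ for exactly $2^{|E|}$ compatible vectors.

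Let $\Sigma$ be the sum of these relative likelihoods over the nonzero compatible codewords, so that $\bar H(\lambda)=\mathbb E\log(1+\Sigma)$. Each nonzero vector is a codeword with probability $2^{-r}$, and these events are pairwise independent. Given $T$, the other positions are erased independently with probability at most $q$. Hence
$$\mathbb E\bigl[4^{|E|}\mid T\bigr]\le(1+3q)^N=O(1).$$
We split $\bar H(\lambda)$ according to $|T|$, using (11) throughout.

*No errors.* Here $\mathbb E[\Sigma\mid T]\le2^{-r}(1+\theta)^N\,\mathbb E[2^{|E|}\mid T]$. The contribution is $O(2^{-r})=O(\eta\omega)$.

*Two or more errors.* We always have $1+\Sigma\le2^{|E|}(1+\theta)^N\theta^{-|T|}$. Thus $\mathbb E[\log(1+\Sigma)\mid T]=O(|T|\log(1/p))$. Moreover,
$$\mathbb E\bigl[|T|\,;\,|T|\ge2\bigr]\le\mathbb E\bigl[|T|(|T|-1)\bigr]\le(Np)^2 .$$
The contribution is $O((Np)^2\log(1/p))=O(\sqrt\eta\,\omega)$.

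*One error.* This event has probability at most $Np$. Write $\Sigma=K+K_0/\theta+\Sigma'$. Here $K$ counts the compatible codewords with $|e(c)|=1$ and $e(c)\ne T$, and $K_0$ counts those with $e(c)=\emptyset$. The remainder $\Sigma'$ collects the terms with $e(c)=T$ or $|e(c)|\ge2$. Since $\log(1+x)$ is subadditive and $1+1/\theta=1/p$,
$$0\le\log(1+\Sigma)-\log(1+K)\le K_0\log(1/p)+2\Sigma'.$$
Given $T$, the mean of $K_0$ is $O(2^{-r})$, and the mean of $\Sigma'$ is
$$O(2^{-r})\Bigl(1+\sum_{j\ge2}\binom Nj\theta^{j-1}\Bigr)=O\bigl(2^{-r}(1+N^2p)\bigr).$$
Replacing $\Sigma$ by $K$ therefore changes the contribution by $O(\eta\omega)$.

As $K$ is a nonnegative integer,
$$K-\tfrac12K(K-1)\le\log(1+K)\le K.$$
Given $(E,V,T)$, the mean of $K$ is $\mu=(|V|-1)2^{|E|-r}$. By pairwise independence, the mean of $K(K-1)$ is at most $\mu^2\le N^24^{|E|-r}$. Replacing $\log(1+K)$ by $\mu$ thus changes the contribution by $O(N^3p\,4^{-r})=O(\sqrt\eta\,\omega)$.

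It remains to average $\mu$. Summing over the flipped position and over a second position of $V$,
$$\mathbb E\bigl[\mu\,;\,|T|=1\bigr]=2^{-r}N(N-1)\cdot\lambda p\cdot\lambda(1-p)\cdot\bigl(1-\lambda p+(1-\lambda)q\bigr)^{N-2}.$$
Since $Nq=\nu+O(q)$ and $Np=O(\eta)$, this equals $\omega(\lambda^2e^{\nu(1-\lambda)}+O(\eta))$. ∎

*Proof of Theorem 3.* Define
$$\phi_0(\lambda)=1-\lambda,\qquad\phi_x(\lambda)=\lambda^2e^{2(1-\lambda)/x}\quad(0<x\le1).$$
The function $\phi_x$ attains its maximum on $[0,1]$ only at $x$. For each $x\in F$, choose $\tau_x$ and $\xi_x>0$ such that
$$\max_G\phi_x<\tau_x-\xi_x,\qquad\phi_x(x)>\tau_x+\xi_x .$$
The relatively open sets $O_x=\{\phi_x>\tau_x+\xi_x\}$ cover $F$. Fix a finite subcover. These choices do not depend on $p$, $q$ or $\eta$.

For each $x$ in the subcover, there is a linear code $\mathcal I_x$ with
$$H_{\mathcal I_x}(W_\lambda)=\kappa_x\bigl(\phi_x(\lambda)+O(\sqrt\eta)\bigr),\qquad\kappa_x>0 .$$
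For $x=0$, take a single uncoded bit. Its equivocation is $(1-\lambda)q+\lambda h(p)$, and $\kappa_0=q$. For $x>0$, apply Lemma 4 with $\nu=2/x$, and take the direct sum of the codes defined by all $2^{rN}$ parity-check matrices. Then $\kappa_x=2^{rN}\omega$.

For small $\eta$, the equivocation of $\mathcal I_x$ is below $\kappa_x\tau_x$ on $G$ and above it on $O_x$. Lemma 3 then gives codes that are exponentially reliable on $G$ and fail on $O_x$. Their asymptotic rate is at least $1-q$ for $x=0$, and at least $1-(r+\tau_x\omega)/N$ for $x>0$. We have $q\le\eta^2$, $N\ge\eta^{-2}$, $r\le1+2\log N$ and $\omega=O(\eta)$, so these rates exceed $R$ for small $\eta$.

The direct sum of these finitely many sequences is exponentially reliable on $G$. It fails at every point of $F$, because one of its summands does. ∎

*Remark 3.* The range (10) is optimal up to the constant $\eta$. If $q\ge4\sqrt p$, then reliability at $\lambda=0$ implies reliability at $\lambda=1$, by (2) and Lemma 1. If $q\le h(p)$, then exponential reliability at $\lambda=1$ implies reliability at every $\lambda$, by the result of [3] quoted in Section I.

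*Remark 4.* A mixture can fail even when its two components have equal capacity. Let $x>0$ be small, and consider two quinary channels.

- $V_1$ acts as BSC($x^2$) with probability $x^2$, and is noiseless otherwise.
- $V_0$ acts as BSC($x^4$) with probability $x$, erases with probability $\delta=x^2h(x^2)-xh(x^4)$, and is noiseless otherwise.

Both have capacity $1-x^2h(x^2)$, and $\delta=\Theta(x^4\log(1/x))$. The repetition code of length 3 errs with probability $O(x^{10})$ over $V_1$, and with probability $O(x^{11}+\delta x^6+\delta^2x^5+\delta^3)$ over $V_0$. By Fano's inequality, both equivocations are $O(x^{10}\log^2(1/x))$.

Over $W_{1/2}$, with probability $\Theta(x^9)$, two copies arrive through BSC($x^2$) and agree, while the third arrives through BSC($x^4$) and contradicts them. The posterior odds are then $(1-x^2)^2/(1-x^4)\to1$, so the equivocation is $\Omega(x^9)$. By Lemma 3, there are codes that are reliable over $V_0$ and $V_1$ and fail over $W_{1/2}$. Thus the analogue of the conjecture of [8] for general linear codes under ML decoding is false. The conjecture itself, which concerns iterative decoding, is not addressed here.

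## V. Numerical Results

Failure on the mixture does not require extreme parameters. Let $p=10^{-3}$ and $q=0.032$, and let $\mathcal I$ be the repetition code of length 3. Then
$$H_{\mathcal I}(W_\lambda)=\sum_{j=0}^3\binom3j\lambda^j\bigl((1-\lambda)q\bigr)^{3-j}H_j,$$
where $H_j$ is the entropy of a uniform bit given $j$ independent outputs of BSC($p$). We have $H_0=1$, $H_1\approx1.14078\cdot10^{-2}$, $H_2\approx2.01937\cdot10^{-3}$ and $H_3\approx3.4220\cdot10^{-5}$. Hence
$$f(\lambda)\triangleq10^5H_{\mathcal I}(W_\lambda)\approx3.277-6.326\lambda+22.207\lambda^2-15.736\lambda^3 .$$
Lemma 3 with $\tau=3.5\cdot10^{-5}$ gives codes of rate close to $1/3$ that behave as follows.

| $\lambda$ | 0 (BEC) | 0.25 | 0.5 | 0.75 | 1 (BSC) |
|---|---|---|---|---|---|
| $f(\lambda)$ | 3.28 | 2.84 | 3.70 | 4.39 | 3.42 |
| $\lim P_e(W_\lambda)$ | 0 | 0 | 1 | 1 | 0 |

This single pair $(p,q)$ already allows any finite number of alternations between success and failure. For $x\in[0.71,0.76]$ we have $f'(x)>0$, and
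$$f(\lambda)-f(x)-f'(x)(\lambda-x)=-c\,(\lambda-x)^2(\lambda+2x-c'),$$
where $c\approx15.736$ and $c'\approx1.411<2x$. So $f(\lambda)-f'(x)\lambda$ attains its maximum on $[0,1]$ only at $x$. The equivocation of an uncoded bit is affine and decreasing in $\lambda$, since $h(p)<q$. Up to scaling and an additive constant, direct sums of repetition blocks and uncoded bits therefore approximate $f(\lambda)-f'(x)\lambda$ uniformly. The covering argument of Theorem 3 now gives codes of positive rate that are reliable on $G$ and fail on $F$, for any disjoint nonempty closed sets $G\subseteq[0,1]$ and $F\subseteq[0.71,0.76]$.

## VI. Discussion

Checking a linear code over the BSC and the BEC does not validate it over the quinary channels between them, even though all of these channels share one ML decoder. The two checks do validate it along the geometric path (7), without any assumption on its length, rate or minimum distance. The constants in (7) were not optimized, and the gain over single-channel results is established only in the low-noise limit.

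Theorem 2 is incomplete when $t$ is not an integer. A triangle of exponents below the segment from $(a,2a)$ to $(1,1)$ then remains undecided. We do not know whether the repetition codes behind (9) are the only obstruction.
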